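# The Price of Symmetry: Depth $L$ in Feedforward Networks Is Relaxation Time $L^2$ in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation trains networks with symmetric connections. The known ways of making a Hopfield or resistive network with a unique fixed point imitate a feedforward network of depth $L$ weaken the feedback at every layer, and so use scales that are exponential in $L$. We show that for Hopfield networks the exponential is unnecessary and the true cost is a square.

Every ReLU network of depth $L$ whose size, weights and Lipschitz constant are at most $S$ is approximated within $1/S$ by a Hopfield network with strongly convex energy, relaxation time $L^2\,\mathrm{polylog}(S)$, amplification $\mathrm{poly}(S)$ and $S^{O(\log S)}$ units. When the weight matrices have norm at most one, the simulation is exact, with twice as many units, relaxation time at most $8L^2$ and constant amplification. In that case Equilibrium Propagation recovers the gradient of Backpropagation with a single learning rate. An unconditional lower bound, valid for any connectivity, shows that the exponent $2$ is optimal for convex energies. In contrast, deep resistive networks with polynomial resources can be simulated in polylogarithmic depth.

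## 1 Introduction

Scellier and Bengio (2017) proved that an energy-based network can obtain the gradient of its prediction error from two relaxations of its own dynamics. For this to replace Backpropagation, energy-based networks must also be able to do what deep networks do, at a reasonable cost. Their experiments give cause for doubt. The free phase took 20, 100 and 500 iterations with one, two and three hidden layers, and the learning rates had to decrease from layer to layer. They left the analysis of the relaxation time open.

The difficulty comes from symmetry: each layer pushes back on the layer that feeds it. Xie and Seung (2003) suppress this effect by making each layer much weaker than the previous one. Scellier and Mishra (2023) do the same for resistive networks, and point out that the resulting range of conductances is likely to be impractical at large depth. We ask whether such an exponential cost is inherent in networks that relax to a unique energy minimum.

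In section 2, we give an energy whose minimum is exactly the forward pass of a given network. It is strongly convex when the weight matrices have norm at most one. Its relaxation time is then $O(L^2)$, and its nudged phase carries out Backpropagation.

In section 3, we state the main result, Theorem 3, which removes the assumption on the norms. The proof replaces the state of each layer by an error-correcting code and turns the sum-check protocol into a sequence of non-expansive layers. We also prove a converse. Up to logarithmic factors, and with a quasi-polynomial allowance in size, relaxation time $\tau$ is worth depth $\sqrt\tau$.

Section 4 discusses earlier work. Section 5 shows that the result is unlikely to extend to deep resistive networks. All proofs are in the appendix.

## 2 Deep Networks as Convex Hopfield Networks

Vector norms are Euclidean, and matrix norms are spectral unless marked $F$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The symbol $\log$ denotes the logarithm in base 2.

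### 2.1 Relaxation Time and Gain

A *Hopfield network* with $N$ units has a state $s$ in a box $K\subseteq\mathbb R^N$, that is, a product of closed intervals, possibly unbounded. For an input $x\in\mathbb R^n$, its energy and output are

$$E(x,s)=\tfrac12 s^THs-s^T(Bx+u_0),\qquad y=Rs, \tag{1}$$

where $H$ is symmetric. Terms that do not depend on $s$ are ignored. The hard-sigmoid model simulated by Scellier and Bengio is the case where $K=[0,1]^N$ and $H$ has unit diagonal.

We call the network *convex* if $H$ is positive definite. It then has a unique fixed point $s(x)$, the minimizer of $E$ on $K$, and it computes $y(x)=Rs(x)$. Its *relaxation time* and *gain* are

$$\tau:=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)},\qquad G:=\frac{\|R\|\,\|B\|}{\lambda_{\max}(H)}.$$

Neither changes when $E$ or $s$ is multiplied by a positive constant.

From any initial state, a clipped gradient step of size $1/\lambda_{\max}$ multiplies the distance to $s(x)$ by at most $1-1/\tau$. The gain is the total amplification supplied at the input and at the readout. Perturbing $u_0$ by a vector of norm $\varepsilon\|B\|$ changes the output by at most $G\tau\varepsilon$, and likewise $y$ is $G\tau$-Lipschitz.

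A *feedforward network* of depth $L$ computes $h_L$ from $h_0=x$ by

$$z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l).$$

Unit $i$ has the activation $z\mapsto z_++c_iz_-$ for some fixed $c_i\in[-1,1]$. The values $c_i=0,1,-1$ give the ReLU, the absolute value and the identity. We write $\Gamma:=\prod_l\|W_l\|$.

### 2.2 An Energy Whose Minimum Is the Forward Pass

It is convenient to start with a recurrent network

$$z=W\sigma(z)+Ux+b,\qquad \|W\|\le 1-\mu,\quad 0<\mu<1, \tag{2}$$

where $W$ need not be symmetric. By contraction, Eq. 2 has a unique solution $z$.

Replace unit $i$ by two units $p_i,q_i\ge0$ that inhibit each other. For $s=(p,q)$, define

$$h_i:=p_i+c_iq_i,\qquad r:=p-q-Wh-Ux-b,$$

$$E:=\tfrac12\|r\|^2+\sum_i\lambda_i\,p_iq_i,\qquad \lambda_i:=\mu\bigl(1+(1-\mu)c_i\bigr). \tag{3}$$

This energy has the form of Eq. 1. The products $p_iq_i$ are not convex. The coefficients $\lambda_i$ are chosen so that the whole energy is.

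### 2.3 The Nudged Phase and the Backpropagated Errors

Let the output be $y=Vh$ with $\|V\|\le1$, and let $C=\frac12\|y-y^*\|^2$ be the cost for a target $y^*$. A superscript $\beta$ denotes a value at the minimizer of $F=E+\beta C$. Let $e:=y^0-y^*$ and $J:=\frac12\|e\|^2$.

**Theorem 1 (Exact version).**

*(a) The Hessian of Eq. 3 satisfies $\mu^2I\preceq H\preceq 8I$. The free fixed point is $(p^0,q^0)=(z_+,z_-)$, where $z$ solves Eq. 2. In particular $h^0=\sigma(z)$ and $r^0=0$.*

*(b) Suppose that $|z_i|\ge\Delta>0$ for all $i$, and that $\beta>0$ satisfies $\beta\|e\|\le\mu^4\Delta/13$. Then $\delta^\beta:=-r^\beta/\beta$ satisfies*

$$\Bigl\|\delta^\beta-\frac{\partial J}{\partial b}\Bigr\|\le\frac{2\beta\|e\|}{\mu^3},\qquad \Bigl\|\delta^\beta (h^\beta)^T-\frac{\partial J}{\partial W}\Bigr\|_F\le\frac{2\beta\|e\|\,(\|h^0\|+\|e\|)}{\mu^3}.$$

Since $r^0=0$, the quantities $\delta^\beta$, $\delta^\beta(h^\beta)^T$ and $\delta^\beta x^T$ are the Equilibrium Propagation estimates $\frac1\beta\bigl(\frac{\partial E}{\partial\theta}(s^\beta)-\frac{\partial E}{\partial\theta}(s^0)\bigr)$ for $\theta=b$, $W$ and $U$.

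**Corollary 2.** *For every $\mu\in(0,1)$, a feedforward network of depth $L\ge2$ is computed exactly by a convex Hopfield network with twice as many units and*

$$\tau\le 8/\mu^2,\qquad G\le4\Gamma(1-\mu)^{1-L}.$$

*For $\mu=1/L$ this gives $\tau\le8L^2$ and $G\le11\,\Gamma$.*

Suppose that all $\|W_l\|\le1$ and $\mu=1/L$. The construction then rescales the parameters by fixed factors between $1/2$ and $3$. By the chain rule, Equilibrium Propagation applied to the original parameters $W_l,b_l$ approximates their Backpropagation update, with one learning rate for all layers. Each phase takes $O(L^2)$ steps per digit of accuracy.

## 3 A Square Law for Depth

### 3.1 Networks with Arbitrary Weight Matrices

For a general network, $\Gamma$ is exponential in $L$ even when the function computed is 1-Lipschitz. Copying a signal to two units already costs a factor $\sqrt2$. Corollary 2 alone therefore leaves the exponential in place. Our main result removes it.

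**Theorem 3 (General version).** *Let $f:[0,1]^n\to[0,1]$ be computed by a feedforward network of depth $L$. Let $S\ge4$ be an integer that bounds the number of inputs and units, the absolute values of the weights and biases, and the Lipschitz constant of the function $f$. Then there is a convex Hopfield network with $|y(x)-f(x)|\le1/S$ on $[0,1]^n$ and*

$$\tau\le L^2(\log S)^{O(1)},\qquad G\le S^{O(1)},\qquad N\le S^{O(\log S)}.$$

*The implied constants are absolute.*

Some bound on the Lipschitz constant of $f$ is needed, because $y$ is $G\tau$-Lipschitz. The theorem covers all Boolean circuits, since reading AND, OR and NOT as $\min$, $\max$ and $1-x$ gives a 1-Lipschitz function.

The proof (Appendix B) builds a new feedforward network of nearly the same depth with $\Gamma\le S^{O(1)}$, and then applies Corollary 2. The possible states of a layer are represented by nearly orthogonal unit vectors. All distances between distinct states are then nearly equal, so *every* map from states to states is nearly non-expansive. The work lies in realizing this map with few layers, each of which is non-expansive, while losing only a fraction $O(1/S)$ of the signal.

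### 3.2 The Converse

Define the sawtooth $t_L:[0,1]\to[0,2^{-L}]$ by $t_0(x)=x$ and $t_l=|t_{l-1}-2^{-l}|$. It is computed by a network of depth $L$ and width one with $\Gamma=1$.

**Theorem 4.** *Consider any convex Hopfield network, with parameters $N$, $\tau$ and $G$.*

*(a) Its output is approximated within $\varepsilon$ on $[0,1]^n$ by a feedforward network of depth $O\bigl(\sqrt\tau\log(2+G\tau\sqrt n/\varepsilon)\bigr)$ whose hidden layers have at most $3N+n$ units.*

*(b) If $n=1$ and $|y-t_L|\le2^{-L}/4$ on $[0,1]$, then*

$$\sqrt\tau\,\ln(3G\tau)\ \ge\ \frac{2(L-2)}{\log(4N+1)}-4. \tag{4}$$

Part (a) is a standard consequence of operator splitting. Part (b) does not follow from it, since accuracy $2^{-L}$ would make the depth in (a) larger than $L$. Both parts are proved in Appendix C.

For the sawtooth, Corollary 2 gives $\sqrt\tau\ln(3G\tau)=O(L\log L)$ for every $\mu\in[1/L,1/2]$. Eq. 4 is therefore tight up to logarithmic factors along the whole trade-off. With quasi-polynomial size and gain, the relaxation time must be $L^{2-o(1)}$. With quasi-polynomial size and constant relaxation time, the gain must be $\exp(L^{1-o(1)})$.

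### 3.3 Relaxation Vs Feedforward Inference

One might hope to replace a long relaxation by a much shorter feedforward computation. Theorem 3 limits this hope. Suppose that Theorem 4(a) held with $\tau^{1/2-\eta}$ in place of $\sqrt\tau$, even with quasi-polynomial size and further logarithmic factors. Then every network in Theorem 3, and hence every Boolean circuit, could be compressed from depth $L$ to depth $L^{1-2\eta}(\log S)^{O(1)}$ at quasi-polynomial size. This implication applies to any method of finding the fixed point, including methods that have full knowledge of $H$.

## 4 Related Work

Table 1 compares the simulations of a feedforward network of depth $L$.

| Construction | Gain or range of scales | Units | Error |
|---|---|---|---|
| Xie and Seung (2003) | exponential in $L$ | $O(S)$ | vanishes with the feedback |
| Scellier and Mishra (2023) | exponential in $L$ | $O(S)$ | vanishes with the feedback |
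| Corollary 2, with $\tau\le8L^2$ | $11\,\Gamma$ | $2S$ | none |
| Theorem 3, with $\tau\le L^2\,\mathrm{polylog}(S)$ | $S^{O(1)}$ | $S^{O(\log S)}$ | $1/S$ |

*Table 1: Cost of simulating a feedforward network with symmetric connections.*

### 4.1 Link to Other Symmetric Simulations

The first two rows of Table 1 scale layer $l$ by $\gamma^l$ with $\gamma\to0$. They correspond to the exponential-gain end of Eq. 4. Šíma and Orponen (2003) proved that continuous symmetric Hopfield networks are computationally universal. Their construction relies on multistability and a prescribed initial state, whereas ours has a single global attractor. Scurria et al. (2026) also double the variables of an asymmetric network in order to apply Equilibrium Propagation. Their equilibrium is a saddle point.

### 4.2 Link to Predictive Coding and Complementarity Problems

The term $\frac12\|r\|^2$ is the predictive coding energy. Whittington and Bogacz (2017) showed that its residuals approximate backpropagated errors, and Theorem 1(b) is a quantitative statement of that kind. Innocenti et al. (2025) proved that this energy is convex for linear networks. They also observed an apparent trade-off between its conditioning and the stability of the forward signal. Eq. 4 proves a trade-off of this type for all convex Hopfield networks.

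Eq. 2 is a monotone equilibrium problem (Winston and Kolter, 2020). Turning such problems into minimization problems is a classical idea (Cottle et al., 1992; Fukushima, 1992). Theorem 1(a) is a version of it that needs only sign constraints and has explicit conditioning.

### 4.3 Link to Interactive Proofs

The algebra in Appendix B is the sum-check protocol of Lund et al. (1992), applied level by level as in Fortnow and Lund (1993) and Goldwasser et al. (2008). Kalai et al. (2016) used proof systems to show that approximating linear programs over a fixed polyhedron is hard for P under quasi-polynomial reductions. Theirs is the closest complexity result that we know. Representing codewords by nearly orthogonal vectors is the fingerprinting idea of Buhrman et al. (2001). Our contribution is to execute the protocol by non-expansive layers with polylogarithmic overhead in depth, which is what yields the exponent $2$.

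### 4.4 Link to Lipschitz Networks and Depth Separations

The expressivity of networks with norm-constrained layers was studied by Anil et al. (2019). Goujon (2026) proved that they approximate every 1-Lipschitz map, with a depth that may be arbitrarily large. We allow a polynomial loss in the Lipschitz constant and nearly preserve the depth of a given network. Lemma 6 is in the spirit of Brehm's (1981) extension of non-expansive maps by piecewise isometries.

The sawtooth and the counting of linear pieces come from Telgarsky (2016). The splitting in Appendix C is the Peaceman–Rachford method (Lions and Mercier, 1979; Giselsson and Boyd, 2017).

## 5 Implementation in Resistive Networks

Our constructions use couplings of both signs. The deep resistive networks of Scellier and Mishra (2023) consist of resistors, diodes to ground and amplified inputs. They have the form of Eq. 1 with $H$ a grounded Laplacian, so that $H_{ij}\le0$ for $i\ne j$. This sign condition changes the answer.

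**Proposition 5.** *Consider a convex Hopfield network with $H_{ij}\le0$ for all $i\ne j$. Suppose that $|y-f|\le1/3$ on $\{0,1\}^n$ for a Boolean function $f$, and let $T\ge4$ bound $n$, $N$, $G$ and $\tau$. Then $f$ has a Boolean circuit of size $T^{O(1)}$ and depth $(\log T)^{O(1)}$.*

The proof is in Appendix D. The number of layers of the resistive network plays no role. Theorem 3 therefore fails for these networks, unless all polynomial-size circuits have equivalent circuits of quasi-polynomial size and polylogarithmic depth.

## 6 Discussion, Open Questions

Symmetric connections and a unique fixed point are compatible with deep computation, at the cost of a quadratic relaxation time. The results have three limits.

First, the size in Theorem 3 is quasi-polynomial and the logarithmic factors are large. The theorem identifies what is possible and does not give a practical design. Whether polynomial size suffices is open.

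Second, Theorem 3 preserves the function but changes its parametrization. The agreement with Backpropagation on the original weights is proved only in the setting of section 2. There the norm bound must be maintained during training, and the energy contains lateral couplings $W^TW$ that are tied to $W$. We do not give a local mechanism for either requirement.

Third, the lower bounds assume a convex energy. The networks trained by Scellier and Bengio need not be convex, so Eq. 4 does not by itself explain their measurements.

# Appendix

## A Proof of the Exact Version (Theorem 1 and Corollary 2)

Throughout this section, $\gamma:=1-\mu$. Thus $\lambda_i=\mu^2+\mu\gamma(1+c_i)\ge\mu^2$.

**Proof of Theorem 1(a).** Take arbitrary real vectors $p$ and $q$. Put $\zeta:=p-q$ and $As:=\zeta-Wh$, so that

$$s^THs=\|As\|^2+2\sum_i\lambda_ip_iq_i.$$

We have $\|\zeta\|\le\gamma\|h\|+\|As\|$. Since $\gamma+\mu=1$, convexity of the square gives $\|\zeta\|^2\le\gamma\|h\|^2+\|As\|^2/\mu$. Hence

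$$\|As\|^2\ge\mu\|\zeta\|^2-\mu\gamma\|h\|^2. \tag{5}$$

Next, $h_i^2-\zeta_i^2=2(1+c_i)p_iq_i-(1-c_i^2)q_i^2\le2(1+c_i)p_iq_i$. Hence

$$2\sum_i\lambda_ip_iq_i\ge2\mu^2p^Tq+\mu\gamma\bigl(\|h\|^2-\|\zeta\|^2\bigr). \tag{6}$$

Adding Eq. 5 and Eq. 6 gives $s^THs\ge\mu^2(\|\zeta\|^2+2p^Tq)=\mu^2\|s\|^2$.

The maps $s\mapsto\zeta$ and $s\mapsto h$ have norm at most $\sqrt2$, so $\|A\|\le\sqrt2(1+\gamma)$. Therefore

$$\|H\|\le2(1+\gamma)^2+\mu(1+\gamma)=(1+\gamma)(3+\gamma)\le8.$$

On the orthant, $E\ge0$. At $(z_+,z_-)$ we have $h=\sigma(z)$, $r=0$ and $p_iq_i=0$, so $E=0$. This point is the minimizer. ∎

**Proof of Theorem 1(b).** Put $e^\beta:=y^\beta-y^*$. From $F(s^\beta)\le F(s^0)$ and $E(s^\beta)\ge E(s^0)$ we get $\|e^\beta\|\le\|e\|$.

Let $v:=s^\beta-s^0$. The optimality conditions at the two fixed points and the convexity of $C$ give

$$\mu^2\|v\|^2\le\langle\nabla E(s^\beta)-\nabla E(s^0),v\rangle\le-\beta\langle\nabla C(s^\beta),v\rangle\le-\beta\langle\nabla C(s^0),v\rangle.$$

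So $\|v\|\le d:=\sqrt2\,\beta\|e\|/\mu^2$. By assumption, $9d<\mu^2\Delta$.

At $s^0$, each pair has one active member, of value at least $\Delta$, and one silent member. The partial derivative of $E$ in the silent member is $\lambda_i|z_i|\ge\mu^2\Delta$. Moreover

$$\|\nabla F(s^\beta)-\nabla E(s^0)\|\le8d+\sqrt2\,\beta\|e\|\le9d.$$

The partial derivatives of $F$ in the silent members are thus positive at $s^\beta$, so these members are still zero. The active members are still positive, because $d<\Delta$.

On this face of the orthant, $h=D\zeta$ with $D:=\operatorname{diag}\sigma'(z)$ and $\|D\|\le1$. Stationarity of $F$ in $\zeta$ reads $(I-DW^T)r^\beta+\beta DV^Te^\beta=0$, that is,

$$\delta^\beta=(I-DW^T)^{-1}DV^Te^\beta.$$

Differentiating Eq. 2 gives $\partial J/\partial b=\delta$, $\partial J/\partial W=\delta(h^0)^T$ and $\partial J/\partial U=\delta x^T$, where

$$\delta:=(I-DW^T)^{-1}DV^Te.$$

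The inverse has norm at most $1/\mu$, and $\|e^\beta-e\|\le\|h^\beta-h^0\|\le2\beta\|e\|/\mu^2$. This proves the first bound. The second follows from $\|\delta^\beta\|\le\|e\|/\mu$ and

$$\delta^\beta(h^\beta)^T-\delta(h^0)^T=(\delta^\beta-\delta)(h^0)^T+\delta^\beta(h^\beta-h^0)^T.\qquad∎$$

**Proof of Corollary 2.** If $\Gamma=0$ the function is constant, so assume $\Gamma>0$. Let $w_l:=\|W_l\|$. (Any upper bounds $w_l$ work equally well, with $\Gamma$ replaced by their product. The remark after the corollary uses $w_l=1$.)

Multiply $z_l$ by $a_l:=\prod_{k>l}(w_k/\gamma)$. The activations are positively homogeneous and $a_L=1$, so the output is unchanged. The stacked rescaled vectors satisfy Eq. 2, where $W$ has the blocks $\gamma W_l/w_l$ just below the diagonal, $U$ has the single block $a_1W_1$, and $b$ has the blocks $a_lb_l$. Thus $\|W\|\le\gamma$ and $\|U\|\le\Gamma\gamma^{1-L}$.

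Theorem 1 gives $\tau\le8/\mu^2$. We have $B=A^TU$, $\|A\|\le2\sqrt2$ and $\|R\|\le\sqrt2$. Since $W$ has zero diagonal, the diagonal entries of $H$ lie in $[1,2]$, so $\lambda_{\max}\ge1$. Hence $G\le4\|U\|$. Finally, $(1-1/L)^{1-L}<2.72$. ∎

Because the diagonal of $H$ lies in $[1,2]$, rescaling the units to make it equal to $1$ changes $\tau$ and $G$ by constant factors. For bounded inputs, a further common rescaling puts all fixed points in $[0,1]^N$. Our upper bounds therefore also hold for the hard-sigmoid model with a linear readout.

## B Proof of the General Version (Theorem 3)

### B.1 Folding Networks

A *folding network* is a feedforward network without biases in which every weight matrix has norm at most $1$ and every activation is the identity or the absolute value. Folding networks are positively homogeneous. They can be composed. After padding with identity layers, they can also be run side by side on the blocks of a direct sum. We permute coordinates without mention, and we use three constructions.

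*Tensoring.* Suppose that a folding network maps $u$ to $v$, and let $\chi$ have nonnegative coordinates. Running one copy per coordinate of $\chi$ maps $u\otimes\chi$ to $v\otimes\chi$, by homogeneity. The new network depends on $\chi$ only through its dimension.

*Merging.* For constants $a,b\ge0$, not both zero, the map $(w,w')\mapsto(aw+bw')/\sqrt{a^2+b^2}$ has norm $1$. It sends $a\psi\oplus b\psi$ to $\sqrt{a^2+b^2}\,\psi$.

*Folding.* For distinct unit vectors $u$ and $v$, let $w:=(u-v)/\|u-v\|$. The *fold from $u$ to $v$* is the map $\xi\mapsto\xi-2\langle w,\xi\rangle_+w$. It replaces the coordinate $t=\langle w,\xi\rangle$ by $-|t|$, so it is a folding network of depth 2. It preserves norms, sends $u$ to $v$, and fixes every $\xi$ with $\langle\xi,u\rangle\le\langle\xi,v\rangle$. In particular it fixes $v$.

**Lemma 6.** *Let $0\le\delta\le1/4$. Let $u_1,\dots,u_M$ be unit vectors with $\langle u_i,u_j\rangle\le\delta$ for $i\ne j$, and let $v_1,\dots,v_M$ be unit vectors with nonnegative coordinates. Then a folding network of depth $O(M)$ and width $O(\dim u_1+\dim v_1)$ maps each $u_j$ to $\sqrt{1-4\delta}\,v_j\oplus\sqrt{4\delta}$.*

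*Proof.* First we map all the $u_j$ to the scalar $1$. As long as two of their images differ, apply the fold from one to the other. This preserves norms and reduces the number of distinct images. After at most $M-1$ folds, take the inner product with the common image.

Apply the isometry $u\mapsto\sqrt{1-\delta}\,u\oplus0\oplus\sqrt\delta\,u$, and then run the network just built on the last block. This sends $u_j$ to $\tilde u_j$, where

$$\tilde u_j:=\sqrt{1-\delta}\,u_j\oplus0\oplus\sqrt\delta,\qquad \tilde v_j:=0\oplus\sqrt{1-4\delta}\,v_j\oplus\sqrt{4\delta}.$$

These are unit vectors, and

$$\langle\tilde u_i,\tilde u_j\rangle\le2\delta\ \ (i\ne j),\qquad\langle\tilde u_i,\tilde v_j\rangle=2\delta,\qquad\langle\tilde v_i,\tilde v_j\rangle\ge4\delta.$$

So the fold from $\tilde u_j$ to $\tilde v_j$ fixes every $\tilde u_i$ with $i\ne j$ and every $\tilde v_i$. Apply these folds for $j=1,\dots,M$ and drop the first block. ∎

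### B.2 Tables and Their Codes

A *table* is a map $a:Z\to\Sigma$ between finite sets. Its *code* is the nonnegative unit vector

$$[a]:=|Z|^{-1/2}\sum_{z\in Z}\mathbf e_z\otimes\mathbf e_{a(z)},$$

where the $\mathbf e$'s are standard basis vectors. The inner product of two codes is the fraction of positions at which the tables agree. The product $[a]\otimes[a']$ is the code of the table $(z,z')\mapsto(a(z),a'(z'))$.

From now on, tables and codes depend on an input $x\in\{0,1\}^n$, while the networks do not. For codes $\psi$ and $\psi'$, we write $\psi\Rightarrow\psi'$ *with loss* $\varepsilon$ if one folding network maps

$$\psi(x)\ \longmapsto\ \sqrt{1-\varepsilon}\,\psi'(x)\oplus\sqrt\varepsilon\qquad\text{for every }x.$$

The number $\varepsilon$ is not allowed to depend on $x$.

**Lemma 7.**

*(a) If $\psi\Rightarrow\psi'$ and $\psi'\Rightarrow\psi''$, then $\psi\Rightarrow\psi''$. The loss is at most the sum of the losses, and the depth is at most the sum of the depths plus one.*

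*(b) A folding network of depth $O(1+\log|\Sigma|)$ maps the code of every table $Z\to\Sigma$ to the scalar $1$. We call this erasing the code.*

*(c) If $\psi\Rightarrow\psi'$ and $\chi$ is a code with alphabet $\Sigma$, then $\psi\otimes\chi\Rightarrow\psi'\otimes\chi$ with the same loss and additional depth $O(1+\log|\Sigma|)$.*

*(d) Let $a$ and $a'$ be tables on $Y\times T$ and $Y\times T'$. Suppose that, for each $y\in Y$, the row $a(y,\cdot)$ takes at most $M$ values as $x$ varies, that two distinct values agree on at most a fraction $\delta\le1/4$ of $T$, and that the row $a'(y,\cdot)$ is a function of $y$ and $a(y,\cdot)$. Then $[a]\Rightarrow[a']$ with loss $4\delta$ and depth $O(M)$.*

*Proof.* (a) Apply the second network to the first block, and merge the two scalar coordinates.

(b) The map $(s,t)\mapsto\max(s,t)=\frac1{\sqrt2}\bigl(\frac{s+t}{\sqrt2}+\bigl|\frac{s-t}{\sqrt2}\bigr|\bigr)$ is a folding network. For each $z$, use a binary tree of these maps to take the maximum of the $|\Sigma|$ coordinates in block $z$. The result is the constant unit vector on $Z$. Take the inner product with that vector.

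(c) Tensoring gives $\sqrt{1-\varepsilon}\,\psi'\otimes\chi\oplus\sqrt\varepsilon\,\chi$. Erase $\chi$ in the second block.

(d) We have $[a]=\bigoplus_y|Y|^{-1/2}[a(y,\cdot)]$. Apply Lemma 6 in each block, and merge the $|Y|$ scalar coordinates. ∎

### B.3 One Level of a Circuit

Consider a Boolean circuit of depth $L$ with gates of fan-in at most two. Suppose that it has at most $S$ nodes, inputs included, where $S\ge4$. Choose:

- $m:=\lceil\log S\rceil$;
- a prime $Q$ with $400m^4\le Q\le800m^4$, and let $\mathbb F$ be the field with $Q$ elements;
- the least integer $k$ with $Q^k\ge4S^2$.

Then $k\le m$, because $Q^m\ge16^m\ge4S^2$. Also $Q^k<4S^2Q\le S^{O(1)}$.

Index the nodes by elements of $\{0,1\}^m$. For $0\le l\le L$, let $X_l(i)$ be the value of node $i$ if this node exists and has depth at most $l$, and $0$ otherwise. Let $X_{L+1}(i)$ be the output of the circuit, for every $i$. For each $l\le L$ we can then write

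$$X_{l+1}(i)=g_i\bigl(X_l(i'),X_l(i'')\bigr),$$

where $g_i$ is a multilinear polynomial in two variables over $\mathbb F$. The data $g_i$, $i'$ and $i''$ depend on $l$ and $i$, but not on $x$.

Let $\Lambda_i$ be the multilinear polynomial on $\mathbb F^m$ that is the indicator of $i$ on $\{0,1\}^m$. Define the table $P_l:=\sum_iX_l(i)\Lambda_i$, which maps $\mathbb F^m$ to $\mathbb F$.

**Lemma 8.** *For each $l\le L$, $[P_l]^{\otimes k}\Rightarrow[P_{l+1}]^{\otimes k}$ with loss at most $1/(2S)$, depth $m^{O(1)}$ and width $Q^{O(mk)}$.*

*Proof.* Write $P:=P_l$ and $P':=P_{l+1}$.

*Step 1: copying.* For $0\le j\le m$, consider the table with alphabet $\mathbb F^2$ given by

$$a_j(u_{\le j},v_{\le j},z_{>j}):=\bigl(P(u_{\le j},z_{>j}),\,P(v_{\le j},z_{>j})\bigr).$$

A linear isometry maps $[P]$ to $[a_0]$, and $[a_m]=[P]\otimes[P]$.

Fix all the arguments of $a_{j-1}$ except $z_j$. The resulting row is a pair of affine functions of $z_j$. There are at most $Q^4$ such pairs, and two distinct pairs agree at one point at most. The pair determines $a_j$ for all $(u_j,v_j)$. Lemma 7(d) thus gives $[a_{j-1}]\Rightarrow[a_j]$ with loss $4/Q$.

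Hence $[P]\Rightarrow[P]^{\otimes2}$ with loss at most $4m/Q$ and depth $O(mQ^4)$. The same holds for $P'$.

*Step 2: evaluating the gates.* On $\mathbb F^{3m}$, define

$$\phi_0(z,u,v):=\sum_i\Lambda_i(z)\,\Lambda_{i'}(u)\,\Lambda_{i''}(v)\,g_i\bigl(P(u),P(v)\bigr).$$

For fixed $(u,v)$, the pair $(P(u),P(v))$ determines the row $\phi_0(\cdot,u,v)$. Apply Lemma 7(d) with $|T|=1$, $M=Q^2$ and $\delta=0$. This gives $[P]^{\otimes2}\Rightarrow[\phi_0]$ with no loss.

For $j=1,\dots,2m$, sum out the last variable:

$$\phi_j(y):=\phi_{j-1}(y,0)+\phi_{j-1}(y,1).$$

The polynomial $\phi_0$ has degree at most 2 in each coordinate of $u$ and $v$. So each row $\phi_{j-1}(y,\cdot)$ is a polynomial of degree at most 2, and Lemma 7(d) applies with $M=Q^3$ and $\delta=2/Q$. At the end,

$$\phi_{2m}(z)=\sum_{u,v\in\{0,1\}^m}\phi_0(z,u,v)=\sum_i\Lambda_i(z)X_{l+1}(i)=P'(z).$$

Hence $[P]^{\otimes2}\Rightarrow[P']$ with loss at most $16m/Q$ and depth $O(mQ^3)$.

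*Step 3: one attempt.* Let $\Psi:=[P']^{\otimes k}$. Start from a single factor $[P]$, copy it, and evaluate the gates. Then copy one factor $[P']$ another $k-1$ times, using Lemma 7(c). This gives $[P]\Rightarrow\Psi$ with depth $m^{O(1)}$ and loss

$$\varepsilon\le(4k+16)m/Q\le20m^2/Q\le Q^{-1/2}.$$

*Step 4: reducing the loss.* We use the $k$ factors of $[P]^{\otimes k}$ one after another. We claim that after $j$ attempts the state can be brought to

$$\sqrt{1-\varepsilon^j}\,\Psi\ \oplus\ \sqrt{\varepsilon^j}\,[P]^{\otimes(k-j)}. \tag{7}$$

For $j=0$, this only adds a zero block. Given Eq. 7 with $j<k$, put $\chi:=[P]^{\otimes(k-j-1)}$. Tensoring the network of Step 3 with $\chi$ turns the second block into

$$\sqrt{\varepsilon^j(1-\varepsilon)}\,\Psi\otimes\chi\ \oplus\ \sqrt{\varepsilon^{j+1}}\,\chi.$$

Erase $\chi$ in the first of these two terms, by tensoring the network of Lemma 7(b) with $\Psi$. Merge the result with the first block of Eq. 7. Since $1-\varepsilon^j+\varepsilon^j(1-\varepsilon)=1-\varepsilon^{j+1}$, we obtain Eq. 7 for $j+1$.

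At $j=k$ the second block is a scalar, and the loss is $\varepsilon^k\le Q^{-k/2}\le1/(2S)$. The total depth is $O\bigl(k^2(mQ^4+k\log Q)\bigr)=m^{O(1)}$. Every code used is a product of $O(k)$ codes of dimension $Q^{O(m)}$, so the width is $Q^{O(mk)}$. ∎

Step 4 is what allows the field to have polylogarithmic size. Without it we would need $Q\ge L$, and the factor $Q^4$ in the depth would spoil the exponent of $L$.

### B.4 Whole Circuits

**Proposition 9.** *The circuit of section B.3 is computed exactly on $\{0,1\}^n$ by a feedforward network of depth $(L+1)(\log S)^{O(1)}$ with $\Gamma\le S^{O(1)}$ and $S^{O(\log S)}$ units.*

*Proof.* We first compute $[P_0]^{\otimes k}$ with two ReLU layers. Fix a tuple $(z^1,\dots,z^k)\in(\mathbb F^m)^k$. Represent field elements by $0,\dots,Q-1$, and let

$$\ell_j:=\sum_i\Lambda_i(z^j)\,x_i,$$

where the sum runs over the input nodes and is taken in $\mathbb Z$. Then $0\le\ell_j\le SQ$ and $\ell_j\equiv P_0(z^j)$ modulo $Q$.

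The first layer computes $(\ell_j-a)_+$ for all $j$ and all integers $-1\le a\le SQ+1$. For integers,

$$\mathbf 1[\ell=a]=(\ell-a+1)_+-2(\ell-a)_++(\ell-a-1)_+.$$

So each indicator $\mathbf 1[P_0(z^j)=\alpha]$ is a linear function of the first layer. For each $\alpha\in\mathbb F^k$, the second layer computes

$$\Bigl(\sum_j\mathbf 1[P_0(z^j)=\alpha_j]-k+1\Bigr)_+.$$

Its output is the basis vector indexed by $(P_0(z^1),\dots,P_0(z^k))$. The dimensions and entries of both weight matrices are bounded by $S^{O(1)}$, and therefore so are their norms.

Place these networks side by side for all $Q^{mk}$ tuples. Multiply the first-layer weights and all the biases by $Q^{-mk/2}$. The output is then $[P_0]^{\otimes k}$. Because of this scaling, the stacked first-layer matrix has norm at most the largest norm of an unscaled block. The second-layer matrix is block diagonal. Both norms are thus $S^{O(1)}$.

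Now apply Lemma 8 for $l=0,\dots,L$, dropping the scalar coordinate each time. There are $L+1\le S$ steps. By homogeneity, the result is $\kappa[P_{L+1}]^{\otimes k}$, where $\kappa$ does not depend on $x$ and

$$\kappa^2\ge\bigl(1-1/(2S)\bigr)^S\ge1/2.$$

The table $P_{L+1}$ is constant and equal to the output of the circuit. The codes of the constants $0$ and $1$ are orthogonal, so a linear functional of norm $1/\kappa$ returns the output. The width is $Q^{O(mk)}=S^{O(\log S)}$. ∎

### B.5 Real Inputs

**Proof of Theorem 3.** Let $M$ be a power of two with $4S^3\le M<8S^3$. Write $\operatorname{clip}(t):=t_+-(t-1)_+$. For each offset $j\in\{0,\dots,M-1\}$, define

$$\xi^j_{i,a}:=\operatorname{clip}(M^2x_i-aM-j),\qquad1\le i\le n,\quad0\le a<M.$$

Call the offset $j$ *good* for $x$ if all the $\xi^j_{i,a}$ are $0$ or $1$. For each $i$, at most one integer $aM+j$ gives a fractional value. So at most $n$ offsets are not good.

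For a good offset, $\sum_a\xi^j_{i,a}$ counts the values of $a$ with $a\le Mx_i-(j+1)/M$. Hence $\hat x_i:=\frac1M\sum_a\xi^j_{i,a}$ lies in $[0,1]$ and is within $1/M$ of $x_i$. It follows that

$$|f(\hat x)-f(x)|\le S\sqrt n/M\le1/(4S).$$

We claim that a Boolean circuit of size $S^{O(1)}$ and depth $O(L\log S)$ maps the bits $\xi^j$ to the $O(\log S)$ binary digits of a number within $1/(4S)$ of $f(\hat x)$. Each layer of the given network increases magnitudes and rounding errors by a factor of at most $S^{O(1)}$. Fixed-point arithmetic with $O(L\log S)$ bits therefore suffices. Since $L\le S$, counting, multiplication, iterated addition and sign tests on such numbers have circuits of size $S^{O(1)}$ and depth $O(\log S)$. This proves the claim.

Apply Proposition 9 to each output digit and each offset. By homogeneity, rescale each of these networks so that all layers after the first have norm at most $1$. Run the $S^{O(1)}$ networks side by side. For each offset, recombine the digits linearly and clip the result to $[0,1]$. Finally, average over the offsets.

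A good offset has error at most $1/(2S)$, and any other offset has error at most $1$. The total error is at most $1/(2S)+n/M\le1/S$.

The resulting feedforward network has depth $L(\log S)^{O(1)}$ and $S^{O(\log S)}$ units. A constant number of its layers have norm at most $S^{O(1)}$, and all the others have norm at most $1$. So $\Gamma\le S^{O(1)}$. Corollary 2, with $\mu$ equal to the inverse of the depth, completes the proof. ∎

## C Proof of the Converse (Theorem 4)

Normalize $\lambda_{\max}(H)=1$ and put $\nu:=\tau^{-1/2}$. Let $\Pi$ be the projection onto $K$, and let $\varphi:=2\Pi-\mathrm{id}$. Both maps act coordinatewise, by 1-Lipschitz piecewise affine functions with at most two kinks.

Write $u:=Bx+u_0$, $s:=s(x)$ and $w(x):=s+(u-Hs)/\nu$. Optimality of $s$ means that $s=\Pi(w)$. So $w+\varphi(w)=2s$ and $\nu(w-\varphi(w))=2(u-Hs)$. Eliminating $s$ gives

$$w=\Theta\,\varphi(w)+2(\nu I+H)^{-1}(Bx+u_0),\qquad\Theta:=(\nu I+H)^{-1}(\nu I-H). \tag{8}$$

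The spectrum of $H$ lies in $[\nu^2,1]$, so $\|\Theta\|\le\frac{1-\nu}{1+\nu}\le\exp(-2\nu)$. By Eq. 8, the Lipschitz constant of $w$ is at most

$$\frac{2\|B\|}{\nu+\nu^2}\cdot\frac{1+\nu}{2\nu}=\tau\|B\|. \tag{9}$$

**Proof of Theorem 4(a).** Iterate Eq. 8, starting from the constant vector $w(0)$. By Eq. 9, the output $R\,\Pi(\cdot)$ after $j$ iterations has error at most $G\tau\sqrt n\exp(-2j\nu)$. One iteration is one layer, with two ReLU units and one identity unit per coordinate, and $n$ identity units that carry $x$. ∎

For part (b), we measure how far a derivative is from a step function. For a Lipschitz map $g:[0,1]\to\mathbb R^d$, define

$$\omega_k(g):=\inf_v\|g'-v\|_{L^2},$$

where $v$ ranges over the vector-valued step functions with at most $k$ intervals. Adding an affine function to $g$ does not change $\omega_k(g)$. For a matrix $A$, we have $\omega_k(Ag)\le\|A\|\,\omega_k(g)$.

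**Lemma 10.** *Let $\rho:\mathbb R^N\to\mathbb R^N$ act coordinatewise, by 1-Lipschitz piecewise affine functions $\rho_i$ with at most two kinks. Then $\omega_{(4N+1)k}(\rho\circ g)\le\omega_k(g)$.*

*Proof.* Fix a step function $v$, the closure $I$ of one of its intervals, and a coordinate $i$. We cut $I$ at no more than four points. If $g_i$ ever takes a kink value of $\rho_i$ on $I$, cut at the first time it does so and at the last time it takes that same value. If it later takes the other kink value, cut at the first and the last of these later times.

Each resulting subinterval is of one of two types.

- The values of $g_i$ stay in a closed interval on which $\rho_i$ is affine, with some slope $\alpha$. Approximate $(\rho_i\circ g_i)'$ by the constant $\alpha v_i$. The error is pointwise at most $|g_i'-v_i|$.
- The function $g_i$ has equal values at the two ends. Approximate $(\rho_i\circ g_i)'$ by $0$. Since $\int g_i'=0$ on the subinterval, we have $\int\bigl((\rho_i\circ g_i)'\bigr)^2\le\int(g_i')^2\le\int(g_i'-v_i)^2$.

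In both cases the squared error does not increase. Sum over all subintervals and coordinates. Each of the $k$ intervals has received at most $4N$ cuts in total. ∎

**Proof of Theorem 4(b).** Eq. 8 and Lemma 10 give

$$\omega_{(4N+1)k}(w)\le\exp(-2\nu)\,\omega_k(w).$$

Eq. 9 gives $\omega_1(w)\le\tau\|B\|$. Applying Lemma 10 once more, to $y=R\,\Pi(w)$, we obtain for every $j\ge1$

$$\omega_{(4N+1)^j}(y)\le G\tau\exp\bigl(-2(j-1)\nu\bigr). \tag{10}$$

The slope of $t_L$ alternates between $1$ and $-1$ on the $2^L$ dyadic intervals of length $2^{-L}$. On each of them, the mean slope of $y$ is within $1/2$ of the slope of $t_L$. In particular $G\tau\ge1/2$, so the left side of Eq. 4 is positive.

Let $j:=\lfloor(L-2)/\log(4N+1)\rfloor$. If $j\le0$, the right side of Eq. 4 is negative and we are done. Otherwise put $k:=(4N+1)^j\le2^{L-2}$.

Group the dyadic intervals into $2^{L-1}$ adjacent pairs. A step function $v$ with at most $k$ intervals is constant on at least $2^{L-2}$ of these pairs. On such a pair, the two mean slopes of $y$ differ by at least $1$. By Jensen's inequality, the pair contributes at least $2^{-L}/2$ to $\int(y'-v)^2$. Thus $\omega_k(y)\ge8^{-1/2}>1/3$.

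Combining this with Eq. 10 gives

$$\sqrt\tau\,\ln(3G\tau)\ge2(j-1)\ge\frac{2(L-2)}{\log(4N+1)}-4.\qquad∎$$

## D Proof for Resistive Networks (Proposition 5)

We use two known facts.

1. Minimizing a quadratic polynomial in Boolean variables whose quadratic coefficients are nonpositive is a minimum cut problem. Its capacities are obtained from the coefficients by additions and sign tests (Picard and Ratliff, 1975).
2. For polynomially bounded integer capacities, a maximum flow can be found by randomized circuits of polynomial size and polylogarithmic depth (Karp et al., 1986). A minimum cut then follows by reachability in the residual graph.

*Bounding the data.* We may assume $R\ne0$. Normalize $\lambda_{\max}(H)=\|R\|=1$, so that $\|B\|=G$. Translate the state so that $s(0)=0$. The output becomes $y(0)+Rs$, with $|y(0)|\le4/3$.

On Boolean inputs, $\|s(x)\|\le G\tau\sqrt n\le T^3$. We may therefore intersect $K$ with $[-T^3,T^3]^N$. We also have $\|Bx-Hs(x)\|\le2T^3$. A unit whose bias exceeds $2T^3$ in absolute value is thus held at the same end of its interval for every $x$. That end is $0$, so the unit can be deleted. All remaining data are bounded by $T^{O(1)}$.

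*Discretizing.* Strong convexity gives $E(x,s)-\min E\ge\|s-s(x)\|^2/(2\tau)$ on $K$. So a state whose energy is within $1/(200\tau)$ of the minimum has an output within $1/3+1/10$ of $f(x)$. A constant-accuracy evaluation of that output determines $f(x)$.

The energy is $T^{O(1)}$-Lipschitz on $K$, and $0\in K$. Hence, for some $\eta=T^{-O(1)}$, the grid $K\cap\eta\mathbb Z^N$ contains a state whose energy is within $1/(400\tau)$ of the minimum.

*Reducing to a cut.* Encode grid states in unary. Write $s_i=m_i+\eta\sum_a\xi_{i,a}$, where $m_i$ is the lowest grid value and $\xi_{i,1}\ge\xi_{i,2}\ge\cdots$ are Boolean. On such ordered assignments, $s_i^2$ is an affine function of $\xi$. The energy is then a quadratic polynomial in $\xi$, whose quadratic coefficients $\eta^2H_{ij}$ are nonpositive.

Enforce the ordering by adding a large multiple, of size $T^{O(1)}$, of $\sum_{i,a}\xi_{i,a+1}(1-\xi_{i,a})$. The quadratic coefficients of this penalty are also nonpositive. Round all coefficients to multiples of some $T^{-O(1)}$, keeping the quadratic ones nonpositive, so that no value changes by more than $1/(800\tau)$. Only the linear and constant terms depend on $x$, and they do so affinely. They can be computed to this accuracy in depth $O(\log T)$.

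By the two facts above, $f$ has a randomized circuit of size $T^{O(1)}$ and depth $(\log T)^{O(1)}$. The majority of $O(n)$ independent runs errs with probability below $2^{-n}$. Some fixed choice of the random bits is therefore correct on all inputs. ∎
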